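# THE EXACT VALUE OF A POSITIVE PAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A second measurement of the same unit brings no new label, yet it can improve prediction. We determine by how much. In a Gaussian paired-factor model with proportional dimension and sample size, we compute the limiting minimax risk of predicting from one view when the orientation of the features is unknown. The view-specific covariance may have any well-conditioned spectrum, the predictive loadings may be aligned with it in any way, and the number of decoupled shared distractors may grow sublinearly. For labelled pairs the answer is one matrix equation, $Q=F(T+Q)$: the partner view acts as an extra label whose signal-to-noise ratio is that of the learned representation. The lower bound covers nonlinear predictors, and a tuning-free linear estimator attains it. With one predictive factor, several strict comparisons follow. For every background, $n$ labelled pairs are worth more than $2n$ independent labelled measurements, and joint use of labels and pairs beats every label-blind linear representation of sublinear width. In the model used to analyse contrastive principal component regression (C-PCR), label-blind compression is lossless only at essentially full width, and C-PCR itself is suboptimal at each tuning covered by its risk formula.

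## 1 Introduction

Positive pairs can enter a prediction problem in two ways. One can learn a representation from the pairs and then fit the labels, or one can let pairs and labels choose the representation together. Anonymous (2026) introduces C-PCR, a method of the second kind. That work derives its limiting risk for one predictive factor and one component, and shows that a small pair weight can lower the risk when the dimension ratio is small. Its simulations also favour joint selection over two-stage selection, even when the first stage keeps many directions.

These results concern particular estimators. They do not say how much information the pairs contain, whether C-PCR extracts it, or whether a better first stage would close the gap. Answering these questions requires the optimal risk over all procedures. The difficulty is the background. Pairs are useful because the view-specific variation is unknown, and in high dimensions its covariance cannot be estimated consistently.

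**Contributions.** We obtain the exact limiting minimax risk for an unknown full-rank background, any fixed number $r\ge2$ of views, and any positive fraction of labelled units (Theorem 4.1). One estimator attains it without knowing any model parameter. The formula and its proof then give three further results:

- a lower bound for all label-blind linear representations (Theorem 5.1);
- a comparison of repeated measurements with new labelled units (Corollary 5.2);
- the strict suboptimality of C-PCR (Corollary 5.3).

The main step shows that, after the unknown orientation is averaged out, the likelihood score of the latent factors is asymptotically an explicit linear spectral filter.

### 1.1 Related work

PCA++ recovers shared structure from pairs under a finite-rank background (Wu et al., 2025), and C-PCR adds supervision to its criterion. Other ways of using two views in regression appear in Kakade & Foster (2007) and Ding et al. (2022). Njaradi et al. (2026) analyse representation size for PCA followed by a linear probe. Our lower bounds apply to every selection rule.

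For single-view regression, Dicker (2013) treats prediction that is equivariant under all invertible linear maps. Lu et al. (2026) attain the risk of the best analytic spectral filter by fitting on a Krylov space. Dang et al. (2026) give minimax rates under vanishing isotropic measurement error. Our estimator adapts the Krylov view of partial least squares (Helland, 1988), with out-of-sample fitting as in Lu et al., to several noncommuting moment matrices.

For low-rank estimation, exact limits are known under white noise (Miolane, 2017). Zhang & Mondelli (2024) treat known noise covariances, and Gavish et al. (2022) optimize singular-value shrinkage when noise-only samples are available. For rotationally invariant noise independent of the signal, Barbier et al. (2022) and Chen et al. (2026) give replica predictions, and Dudeja et al. (2024) prove optimality within a class of iterative algorithms. Our lower bound is rigorous, places no restriction on the algorithm, and allows the loadings to depend on the noise covariance. Under white noise, our equation takes the form familiar from the spiked Wishart model.

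Several proof devices are borrowed. Section C uses orthogonal approximate message passing and its Haar-conditioning argument (Ma & Ping, 2017; Rangan et al., 2019), with a matrix-valued version of the denoiser of Dudeja et al. Lemma B.1 is a weak form of eigenstate thermalization (Cipolloni et al., 2021). The comparison of fixed points follows the classical argument for concave maps (Krasnosel'skii, 1964).

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the operator norm, and $\preceq$ is the semidefinite order. Stieltjes transforms use the kernel $(\lambda-z)^{-1}$.

## 2 Problem setup

**A paired-factor model with general background.** We observe $r$ views of each of $n$ independent units, and the responses of the first $n_L$ units:

$$x_i^{(j)}=Aw_i+A_\circ w_i^\circ+e_i^{(j)}\in\mathbb R^p\quad(1\le j\le r),\qquad y_i=\theta^\top w_i+\sigma\xi_i. \tag{1}$$

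The *core factors* $w_i\in\mathbb R^k$, the *distractors* $w_i^\circ\in\mathbb R^{k_\circ}$ and the response noise $\xi_i$ are standard Gaussian. The vectors $e_i^{(j)}\sim N(0,\Psi)$ combine background and measurement noise. All these variables are independent. Pairs correspond to $r=2$. Put $N=rn$ and $T=\theta\theta^\top/\sigma^2$.

**Assumption 2.1 (Proportional regime)**

(i) The quantities $k$, $r$, $\theta\ne0$ and $\sigma>0$ are fixed, $p/N\to\gamma\in(0,\infty)$, and $n_L/n\to\ell\in[0,1]$.

(ii) The eigenvalues of $\Psi$ stay in a compact subset of $(0,\infty)$, and their empirical law converges to $H$. The $k\times k$ matrix measure $E\mapsto A^\top\Psi^{-1}\mathbf 1_E(\Psi)A$ converges weakly to a finite measure $\alpha$. Its total mass $\Gamma_p=A^\top\Psi^{-1}A$ has limit $\Gamma$.

(iii) We have $k_\circ=o(n)$ and $\|A_\circ\|_{\rm op}=O(1)$. An orthonormal basis $V$ of $\mathrm{col}(A_\circ)$ satisfies $\|V^\top\Psi^jA\|\to0$ for each $j\ge0$.

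Condition (ii) permits spectral gaps, background spikes, and loadings that overlap those spikes. A fixed number of distractors violating (iii) can be placed in the core.

The *orthogonal model* is the Gaussian case of the single-coordinate regime of Anonymous (2026). There $k=1$, $\|A\|^2=a>0$, and $\Psi-I\succeq0$ has fixed rank. The predictive, distractor and background loadings are mutually orthogonal. Thus $H=\delta_1$ and $\alpha=a\delta_1$.

**Prediction target.** We predict the response $y_{\rm te}$ of a new unit from one view $x_{\rm te}$. A coefficient vector has risk

$$\mathcal R(\beta)=\sigma^2+\|\theta-A^\top\beta\|^2+\|A_\circ^\top\beta\|^2+\beta^\top\Psi\beta.$$

For an orthogonal matrix $O$, let $\mathbb E_O$ refer to the model with every view multiplied by $O$. With $\mathcal D_n$ the training data, define

$$\mathcal R_n^*=\inf_f\sup_O\ \mathbb E_O\{y_{\rm te}-f(x_{\rm te},\mathcal D_n)\}^2. \tag{2}$$

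The rule $f$ may be nonlinear and randomized, and it may know every parameter except $O$. A rotation-equivariant rule has the same risk for all $O$. Hence (2) bounds the risk of ridge regression, PCR, PLS, PCA++-PCR and C-PCR at each individual instance, including under validation tuning.

**Moments.** An orthogonal transformation of the views of unit $i$ gives one sum row, $r^{-1/2}\sum_jx_i^{(j)}$, and $r-1$ independent $N(0,\Psi)$ contrast rows. Let $X_0$ collect the contrast rows, $X_1$ the labelled sum rows, and $X_2$ the unlabelled sum rows. Set

$$S_t=X_t^\top X_t/N\quad(t=0,1,2),\qquad \widehat b=X_1^\top y/N.$$

For fully labelled pairs, $S_1+S_0$ is the total sample covariance and $S_1-S_0$ is the contrastive sample covariance.

## 3 Paired Krylov regression

The estimator has two steps.

(i) *Component selection.* Set aside $\lceil\sqrt n\rceil$ labelled units. From the remaining data, form

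$$\mathcal K_j=\mathrm{span}\{S_{t_1}\cdots S_{t_i}\widehat b:\ 0\le i\le j\},\qquad j=\lfloor(\log n)/5\rfloor. \tag{3}$$

(ii) *Coefficient fitting.* Let $\widehat\beta\in\mathcal K_j$ be the least-squares fit of the held-out responses on the first held-out views.

The space has dimension $O(n^{0.22})$, so the procedure runs in polynomial time. It uses neither the number of factors nor any other model parameter.

## 4 High-dimensional prediction theory

The limit involves two increasing maps on positive semidefinite $k\times k$ matrices, computed in Section 4.1. The map $F$ depends only on $(\gamma,H,\alpha)$. The map $\Phi$ depends only on $(r,\ell,T)$.

**Theorem 4.1 (Optimal prediction risk)** Under Assumption 2.1, the equation

$$Q=F(\Phi(Q)) \tag{4}$$

has a largest positive semidefinite solution $Q_*$, and $Q_*\preceq\Gamma$. Put

$$\mathcal R_*=\sigma^2+\theta^\top(I+Q_*)^{-1}\theta. \tag{5}$$

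(i) For all $r\ge1$ and $\ell\in[0,1]$, $\liminf\mathcal R_n^*\ge\mathcal R_*$.

(ii) If $r\ge2$ and $\ell>0$, then $\mathcal R_n^*\to\mathcal R_*$ and $\mathbb E\mathcal R(\widehat\beta)\to\mathcal R_*$.

With known parameters, the limiting risk would be (5) with $\Gamma$ in place of $Q_*$. Thus $Q_*$ is the part of a view's signal-to-noise ratio that can be learned. When every unit is labelled, (4) becomes

$$Q=F\big(T+(r-1)Q\big). \tag{6}$$

The map $F$ converts supervision of strength $q$ into a representation of strength $F(q)$. The label supplies $T$, and each other view of the unit supplies a further $Q$. The same $F$ applies for every number of views and every labelled fraction.

### 4.1 Computing the risk

(i) *Account for the background.* For $\operatorname{Im}z>0$, let $m=m(z)$ be the solution with $\operatorname{Im}m>0$ of

$$z=-\frac1m+\gamma\int\frac{\psi}{1+m\psi}\,H(d\psi). \tag{7}$$

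It extends continuously to real $\lambda\neq0$. It is the Stieltjes transform of the law $\mu$ with an atom $(1-\gamma)_+$ at zero and density $\operatorname{Im}m/\pi$ on the open set $\mathcal B=\{\lambda>0:\operatorname{Im}m(\lambda)>0\}$.

(ii) *Account for the loadings.* Put $u(\psi)=m\psi/(1+m\psi)$ and $D=I+\int u\,d\alpha$. Define

$$\Pi(\lambda)=D\Big(I+\int|u|^2d\alpha\Big)^{-1}D^*\qquad(\lambda\in\mathcal B). \tag{8}$$

Set $\Pi(0)=I+\Gamma$ if $\gamma<1$, and $\Pi=0$ at all remaining points.

(iii) *Combine views and labels.* Define

$$F(q)=\Big\{\int(\Pi+q)^{-1}d\mu\Big\}^{-1}-I-q, \tag{9}$$

$$\Phi(Q)=\big\{\ell(I+T+rQ)^{-1}+(1-\ell)(I+rQ)^{-1}\big\}^{-1}-I-Q. \tag{10}$$

The iteration $Q\leftarrow F(\Phi(Q))$, started at $\Gamma$, decreases to $Q_*$.

## 5 What pairing and supervision contribute

### 5.1 Label-blind representations

Call a subspace $\widehat{\mathcal U}\subset\mathbb R^p$ *label-blind* if it is computed from the training features alone. The selection rule may be randomized and may know every parameter except $O$. Expectations in the next theorem average over Haar-distributed $O$. For equivariant rules, they equal the expectations at each fixed $O$.

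Let $Q_0$ be the largest solution of $Q=F((r-1)Q)$, and put $\mathcal R_0=\sigma^2+\theta^\top(I+Q_0)^{-1}\theta$.

**Theorem 5.1 (The cost of selecting without labels)** Suppose Assumption 2.1 holds, $r\ge2$ and $\ell>0$. Let $\widehat{\mathcal U}$ be label-blind, of dimension at most $d$.

(i) If $d=o(n)$, then $\liminf\mathbb E\min_{\beta\in\widehat{\mathcal U}}\mathcal R(\beta)\ge\mathcal R_0$.

(ii) If $k=1$ and $\Gamma>0$, then $\mathcal R_0>\mathcal R_*$ for every background. Moreover, $\mathcal R_0=\operatorname{Var}(y)$ if and only if

$$\int\Pi^{-1}d\mu=1\qquad\text{and}\qquad\int\Pi^{-2}d\mu\le\frac r{r-1}. \tag{11}$$

(iii) In the orthogonal model, suppose $d\le\kappa\min(p,n_L)$ for a constant $\kappa<1$. Then every $\beta\in\widehat{\mathcal U}$ computed from $\mathcal D_n$ satisfies $\liminf\mathbb E\mathcal R(\beta)>\mathcal R_*$. Some label-blind subspace of dimension at most $\min(p,n_L)$ does allow risk $\mathcal R_*+o(1)$.

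Joint selection needs only the single direction $\widehat\beta$. Under (11), it predicts nontrivially, while every label-blind representation of sublinear width is useless even with an oracle second stage.

### 5.2 Repeated measurements and new units

**Corollary 5.2 (Replication at a fixed budget)** Fix $(\gamma,H,\alpha,T)$ and $\ell=1$. Then $Q_*$ is nondecreasing in $r$, and strictly increasing if $k=1$ and $\Gamma>0$. In that case, the limiting risk of $\widehat\beta$ on $n$ labelled pairs is strictly smaller than the lower limit of the minimax risk for $2n$ independent labelled measurements.

The paired design has the same number of measurements and half as many labels. The gain comes from the second view, which gives information on a unit's factors beyond its noisy response.

### 5.3 The orthogonal model

**Corollary 5.3 (Closed form and comparison with C-PCR)** In the orthogonal model with $\ell=1$, $Q_*$ is the positive root of

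$$Q=\frac{a^2(T+rQ)}{\gamma+(\gamma+a)(T+rQ)},\qquad\text{and}\qquad Q_0=\frac{(ra^2-\gamma)_+}{r(\gamma+a)}. \tag{12}$$

For $r=2$, the limiting C-PCR risk in Theorem 4.2 of Anonymous (2026) is strictly larger than $\mathcal R_*$ at every tuning allowed by that theorem.

For example, take $a=T=1$ and $\gamma=2$. Pairs give $Q_*=(\sqrt{33}-3)/12\approx0.229$. Twice as many independent labelled units give at most $(\sqrt7-2)/3\approx0.215$. Label-blind selection of sublinear width gives $Q_0=0$.

## 6 Conclusions and discussion

Equation (4) gives the predictive value of pairs and labels when the background must be learned from the same data. It shows that the advantage of joint over two-stage selection does not depend on the choice of PCA++ as the first stage.

The results assume Gaussian variables and a core of fixed dimension. They give no convergence rate, and we make no claim about the finite-sample performance of (3). The exact width threshold in Theorem 5.1(iii) is proved only in the orthogonal model. A growing core and a shared covariance of rank proportional to $p$ are not covered.

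## REFERENCES

Anonymous. Contrastive principal component regression. Submitted to ICLR 2027, 2026.

J. Barbier, F. Camilli, M. Mondelli, and M. Sáenz. Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237, 2022.

Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, and H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.

G. Cipolloni, L. Erdős, and D. Schröder. Eigenstate thermalization hypothesis for Wigner matrices. *Communications in Mathematical Physics*, 388, 2021.

H. Dang, P. Patil, and A. Rinaldo. High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality. arXiv:2612.42617, 2026.

L. H. Dicker. Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electronic Journal of Statistics*, 7, 2013.

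D. Y. Ding, S. Li, B. Narasimhan, and R. Tibshirani. Cooperative learning for multiview analysis. *PNAS*, 119, 2022.

R. Dudeja, S. Liu, and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.

M. Gavish, W. Leeb, and E. Romanov. Matrix denoising with partial noise statistics: Optimal singular value shrinkage of spiked F-matrices. arXiv:2211.00986, 2022.

I. S. Helland. On the structure of partial least squares regression. *Communications in Statistics – Simulation and Computation*, 17, 1988.

S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. In *COLT*, 2007.

M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

T. Lu, G. J. Goodhill, and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.

J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 5, 2017.

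L. Miolane. Fundamental limits of low-rank matrix estimation: The non-symmetric case. arXiv:1702.00473, 2017.

V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, and A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.

F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 81, 2011.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

M. Wu, Q. Sun, and Y. Yang. PCA++: How uniformity induces robustness to background noise in contrastive learning. arXiv:2511.12278, 2025.

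Y. Zhang and M. Mondelli. Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods. arXiv:2405.13912, 2024.

## SUPPLEMENTARY MATERIAL

**Guide to the proofs.**

(i) Section A identifies $\Pi$ as a ratio of two spectral measures and studies $F$ and $\Phi$.

(ii) Section B proves that the likelihood score is asymptotically linear in the latent factors.

(iii) Section C analyses a linear iteration whose two steps realize $F$ and $\Phi$.

(iv) Section D proves Theorem 4.1. The posterior mean is a fixed point of this iteration, which gives the lower bound. The iteration also preserves the Krylov space, which gives the upper bound.

(v) Section E proves the results of Section 5.

The operator norms of our Gaussian matrices, divided by $\sqrt N$, have bounded moments of every order and exceed a fixed constant with exponentially small probability. We use this without comment to pass from convergence in probability to convergence of moments.

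## A Spectral quantities

### A.1 Two row models

Until Section D, the distractors are deleted, and $N$ is the number of rows. Let

$$X=(MA^\top+\mathsf N)O^\top,\qquad G=XX^\top/N,\qquad S=X^\top X/N.$$

Here $M\in\mathbb R^{N\times k}$, the rows of $\mathsf N$ are iid $N(0,\Psi)$, $O$ is Haar, and these three objects are independent. Put

$$\Sigma=\Psi+AA^\top,\quad \Omega=O\Psi^{-1}O^\top,\quad B=O\Psi^{-1}A,\quad \widehat A=X^\top M/N,\quad \zeta=M(I+\Gamma_p)-XB.$$

In the **reference model**, the entries of $M$ are iid standard Gaussian. A covariance calculation shows that $\zeta$ is independent of $(X,O)$ and has iid $N(0,I+\Gamma_p)$ rows. We have

$$M=(XB+\zeta)(I+\Gamma_p)^{-1}. \tag{13}$$

In a **typed model**, the rows are divided into finitely many types $t$, with limiting proportions $\pi_t$ and coordinate projections $P_t$. The rows of $M$ are independent, $M_i\sim N(0,s_tI)$ on type $t$, and $\sum_is_{t(i)}=N$. Each row with $s_t>0$ has side information

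$$b_i=T_tM_i+T_t^{1/2}\Xi_i,$$

where $T_t\succeq0$ and the $\Xi_i$ are independent standard Gaussian vectors. Other rows have $b_i=0$. The data are $(X,b,OV)$.

For $s_t>0$, put $\Lambda_t=s_t^{-1}I+T_t$ and $C_t=(\Lambda_t+Q)^{-1}$. For $s_t=0$, put $C_t=0$. Define

$$\Phi(Q)=\Big(\sum_t\pi_tC_t\Big)^{-1}-I-Q. \tag{14}$$

The training sample has $(s_0,s_1,s_2)=(0,r,r)$, $T_1=T/r$ and $T_2=0$, with $b_i=\theta y_i/(\sigma^2\sqrt r)$ on labelled sum rows. For this sample, (14) equals (10).

### A.2 The spectral measure of the factors

We use the following facts in the reference model with $O=I$.

- The spectral law of $G$ converges to $\mu$, and (7) has a unique solution in the upper half-plane (Silverstein & Bai, 1995).
- The function $m$ and the law $\mu$ have the boundary properties stated in Section 4.1 (Silverstein & Choi, 1995).
- For nonreal $z$, the resolvent $R_z=(S-z)^{-1}$ is asymptotically equivalent to $-z^{-1}(I+m\Sigma)^{-1}$ in bounded deterministic bilinear forms and weighted normalized traces (Rubio & Mestre, 2011).

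Write $z(m)$ for the right side of (7). Then

$$\operatorname{Im}z(m)=\frac{\operatorname{Im}m}{|m|^2}\Big(1-\gamma\int|u|^2dH\Big),\qquad m^2z'(m)=1-\gamma\int u^2dH. \tag{15}$$

At $\lambda\in\mathcal B$, the first expression vanishes, so the second has real part $2\gamma\int(\operatorname{Im}u)^2dH>0$. By the implicit function theorem and uniqueness, $m$ extends analytically in $(z,\gamma)$ near $(\lambda,\gamma)$. In particular, $m'$ is bounded near $\lambda$, and both $\Pi(\lambda)$ and the density of $\mu$ at $\lambda$ are continuous in $\gamma$.

**Lemma A.1 (Ratio of spectral measures)** In the reference model, the matrix measure $E\mapsto M^\top\mathbf 1_E(G)M/N$ converges weakly in probability to a measure $\nu$ of mass $I$, with Stieltjes transform $\mathfrak m=mD^{-1}$. The matrix $\Pi$ is real symmetric, $0\preceq\Pi\preceq I+\Gamma$, and

$$\Pi\,d\nu=d\nu\,\Pi=I\,d\mu. \tag{16}$$

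Also,

$$\widehat A^\top R_z\widehat A\to I+z\mathfrak m,\qquad B^\top R_z\widehat A\to(I+\Gamma)\mathfrak m-mI. \tag{17}$$

*Proof.* Take $O=I$. Use (13), $B(I+\Gamma_p)^{-1}=\Sigma^{-1}A$ and $(I+\Gamma_p)^{-1}=I-A^\top\Sigma^{-1}A$. Up to $o_P(1)$,

$$N^{-1}M^\top(G-z)^{-1}M=mA^\top\Sigma^{-1}(I+m\Sigma)^{-1}A+m(I+\Gamma_p)^{-1}=m\{I-mA^\top(I+m\Sigma)^{-1}A\}.$$

By the Woodbury identity, this is $m\{I+mA^\top(I+m\Psi)^{-1}A\}^{-1}\to mD^{-1}$. The limits (17) follow from $R_zX^\top=X^\top(G-z)^{-1}$ and $\zeta^\top(G-z)^{-1}M/N\to mI$.

Next,

$$\operatorname{Im}(D/m)=-|m|^{-2}\operatorname{Im}m\,\Big(I+\int|u|^2d\alpha\Big).$$

Thus $D$ is invertible on $\mathcal B$, $\mathfrak m$ extends continuously there, and $\operatorname{Im}\mathfrak m=(\operatorname{Im}m)\Pi^{-1}$. This proves (16) and real symmetry on $\mathcal B$. If $\gamma<1$, then $u\to1$ as $z=i\eta\to0$, so $\nu(\{0\})=(1-\gamma)(I+\Gamma)^{-1}$. On the remaining set, both sides of (16) vanish. The bound $\Pi\preceq I+\Gamma$ is the matrix Cauchy–Schwarz inequality applied to (8). □

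### A.3 The two maps and the distractors

**Lemma A.2 (Monotonicity and concavity)** The maps $F$ and $\Phi$ are continuous, increasing and concave on the semidefinite cone. They satisfy $0\preceq F\preceq\Gamma$ and $\Phi\succeq0$. If every type with $s_t>0$ has $T_t\succ0$, then $\Phi\succ0$. For $q\succeq0$, the maps $s\mapsto F(sq)$ and $s\mapsto\Phi(F(sq))$ are bounded and analytic on $(0,\infty)$. Equation (4) has a solution $Q_*$ that dominates every $Q\succeq0$ with $Q\preceq F(\Phi(Q))$.

*Proof.* By (16), $\int\Pi^{-1}d\mu\preceq I$. Hence $F(0)\succeq0$. The integrable bound $\|(\Pi+sq)^{-1}\|_{\rm op}\le\operatorname{tr}\Pi^{-1}$, valid for $\operatorname{Re}s\ge0$, gives continuity and analyticity. Minimizing a quadratic form under a linear constraint gives

$$v^\top F(q)v=\min_{\int f\,d\mu=v}\Big\{\int f^\top\Pi f\,d\mu-\|v\|^2+\int(f-v)^\top q(f-v)\,d\mu\Big\}. \tag{18}$$

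This is a minimum of increasing affine functions of $q$, and $f\equiv v$ gives $F\preceq\Gamma$.

The same formula holds for $\Phi$, with $(\pi_t,\Lambda_t)$ in place of $(\mu,\Pi)$ and with $f_t=0$ whenever $s_t=0$. Its positivity follows from $\Lambda_t^{-1}\preceq s_tI$ and $\sum\pi_ts_t=1$.

Finally, the iterates of $F\circ\Phi$ from any matrix above $\Gamma$ decrease to a fixed point. Each iterate dominates every subsolution. □

**Lemma A.3 (Distractor directions)** Take $O=I$. Let $v$ be a fixed product of the $S_t$ applied to $\widehat b$, or a fixed continuous function of $S$ applied to a column of $B$ or $\widehat A$. Then $\|V^\top v\|\to0$ in probability.

*Proof.* By approximation, it suffices to treat polynomials. The Gaussian Poincaré inequality gives variance $O(1/N)$ for each coordinate of $V^\top v$, uniformly. The total variance is therefore $O(k_\circ/N)\to0$. By Wick's formula, $\mathbb Ev$ is a sum of boundedly many vectors $\Psi^jAc$, with bounded $j\ge-1$ and bounded $c\in\mathbb R^k$. Assumption 2.1(iii) handles $j\ge0$, and polynomial approximation of $1/\psi$ handles $j=-1$. □

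## B The likelihood score is a spectral filter

This section uses the reference model. Write $\bar\zeta,\bar B,\bar\Omega$ for conditional expectations given $(X,M,OV)$. The gradient in $M$ of $\log p(X\mid M,OV)$ is $M-\bar\zeta$.

Fix $\lambda\in\mathcal B$ and put $z=\lambda+i\eta$. A bound $O(\cdot)$ refers to the upper limit as $N\to\infty$, with a constant that is uniform for small $\eta>0$.

**Lemma B.1 (The background precision is locally scalar)** There is a bounded real number $c=c(z)$ such that, for $z_2\in\{z,\bar z\}$,

$$\mathbb E\|R_{\bar z}(\Omega-cI)R_{z_2}\widehat A\|^2=O(\eta^{-2}).$$

*Proof.* By equivariance, take $O=I$ and $\Sigma=\operatorname{diag}(\psi_j)$. Put $\Delta=\Sigma^{-1}-cI$. Let $z_1,z_2\in\{z,\bar z\}$ and $m_i=m(z_i)$. The identity $R_{z_2}SR_{z_1}=(z_2R_{z_2}-z_1R_{z_1})/(z_2-z_1)$ gives

$$\frac1N\operatorname{tr}(SR_{z_1}\Delta R_{z_2})\to\tau(z_1,z_2):=\gamma\,\frac{m_2-m_1}{z_2-z_1}\int\frac{1-c\psi}{(1+m_1\psi)(1+m_2\psi)}\,dH.$$

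At $z_1=z_2$, the quotient is a derivative, and convergence follows from Vitali's theorem. Choose

$$c=\frac{\int|1+m(z)\psi|^{-2}dH}{\int\psi\,|1+m(z)\psi|^{-2}dH}.$$

Then $\tau(\bar z,z)=0$. Since $m'$ is bounded, $\tau=O(1)$ in all four cases.

Delete column $j$ of $X$. Let $S^0$ and $R^0_z$ be the resulting covariance and resolvent, padded with zeros. Let $s$ be column $j$ of $S$ with its diagonal entry set to zero. Given the other columns, $s\sim N(0,\psi_jS^0/N)$. The Schur complement formula reads

$$R_z=R_z^0+g_j(z)v_j(z)v_j(z)^\top,\qquad v_j(z)=e_j-R_z^0s,\qquad g_j(z)=(R_z)_{jj}.$$

Deleting a column changes the normalized traces below by $o(1)$. Hence, uniformly in $j$ and in every moment,

$$g_j(z_i)=-\frac1{z_i(1+m_i\psi_j)}+o(1),\qquad \kappa_j:=v_j(z_1)^\top\Delta v_j(z_2)=\Delta_{jj}+\psi_j\tau(z_1,z_2)+o(1).$$

Both quantities are $O(1)$, because $\operatorname{Im}m(\lambda)>0$. Thus $(R_{z_1}\Delta R_{z_2})_{jj}=g_j(z_1)g_j(z_2)\kappa_j=O(1)$. Expanding $\operatorname{Im}R_z=(R_z-R_{\bar z})/(2i)$ now gives

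$$\frac1N\mathbb E\|R_{\bar z}\Delta R_{z_2}\|^2=\frac1{N\eta^2}\mathbb E\operatorname{tr}(\Delta\operatorname{Im}R_z\,\Delta\operatorname{Im}R_z)=O(\eta^{-2}). \tag{19}$$

The Schur formula also gives

$$R_{\bar z}\Delta R_{z_2}e_j=g_j(z_2)\{\kappa_jR_{\bar z}e_j-R^0_{\bar z}\Delta R^0_{z_2}s\}.$$

By (19) and the conditional law of $s$, its expected squared norm is $O(\eta^{-2})$, uniformly in $j$.

Changing the sign of a column of $X$ preserves its law. Therefore $\mathbb E[(R_{\bar z}\Delta R_{z_2})^*R_{\bar z}\Delta R_{z_2}]$ is diagonal. It follows that $\mathbb E\|R_{\bar z}\Delta R_{z_2}B\|^2=O(\eta^{-2})$, whatever the alignment of $B$.

By (13),

$$R_{z_2}\widehat A=\{B+z_2R_{z_2}B+R_{z_2}X^\top\zeta/N\}(I+\Gamma_p)^{-1}.$$

Apply $R_{\bar z}\Delta$. The first term is controlled by $\|R_{\bar z}\|_{\rm op}\le1/\eta$, the second by the preceding paragraph, and the third by (19) and the independence of $\zeta$. Finally, $\Omega-\Sigma^{-1}=B(I+\Gamma_p)^{-1}B^\top$, and $B^\top R_{z_2}\widehat A=O(1)$ by (17). This last term also contributes $O(\eta^{-2})$. □

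For a $k\times k$ matrix function $f$, write $f(G)M$ for the matrix with columns $\sum_bf_{ab}(G)M_{\cdot b}$.

**Proposition B.2 (Linear score)** For every real matrix polynomial $f$,

$$\limsup\frac1N\mathbb E\|\bar\zeta-f(G)M\|^2\le\operatorname{tr}\int(f-\Pi)\,d\nu\,(f-\Pi)^\top.$$

*Proof.* By (13) and conditioning, $N^{-1}\mathbb E\operatorname{tr}\{\bar\zeta^\top f(G)M\}\to\int\operatorname{tr}f\,d\mu$. After expanding both squares and using (16), it remains to prove

$$\limsup N^{-1}\mathbb E\|\bar\zeta\|^2\le\int\operatorname{tr}\Pi\,d\mu. \tag{20}$$

Along a subsequence attaining this upper limit, let $\omega$ be a weak limit of the measures $E\mapsto N^{-1}\mathbb E\|\mathbf 1_E(G)\bar\zeta\|^2$. Jensen's inequality gives tightness and $\omega\le\operatorname{tr}(I+\Gamma)\mu$. This is the required bound at zero. We show that $d\omega/d\mu=\operatorname{tr}\Pi$ almost everywhere on $\mathcal B$.

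*An identity from rotation invariance.* The density $p(X\mid M,OV)$ is invariant under rotations of the features that fix $OV$. Its logarithmic gradient in $X$ is $-X\bar\Omega+M\bar B^\top$. Let $P$ project onto $\mathrm{col}(OV)^\perp$. Differentiating along these rotations shows that $PX^\top(-X\bar\Omega+M\bar B^\top)P$ is symmetric. Equivalently,

$$S\bar\Omega-\bar\Omega S=\widehat A\bar B^\top-\bar B\widehat A^\top+Y,\qquad PYP=0, \tag{21}$$

where $\|Y\|_{\rm op}$ has bounded moments.

*Localization.* For any matrix $K$, direct multiplication gives

$$R_{\bar z}^2(SK-KS)(R_z-R_{\bar z})=\{(S-z)R_{\bar z}\}R_{\bar z}KR_z-R_{\bar z}KR_{\bar z}.$$

The factor in braces is unitary. Take $K=\bar\Omega-cI$ and apply the identity to $\widehat A$. Lemma B.1 and Jensen's inequality yield

$$\mathbb E\|R_{\bar z}^2(\widehat A\bar B^\top-\bar B\widehat A^\top+Y)(\operatorname{Im}R_z)\widehat A\|^2=O(\eta^{-2}).$$

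We can drop $Y$ from this bound. By Lemma A.3 and $PYP=0$, the columns of $Y(\operatorname{Im}R_z)\widehat A$ lie in $\mathrm{col}(OV)$ up to $o(1)$. By the same lemma and conditioning, their images under $R_{\bar z}^2$ are asymptotically orthogonal to the columns of $R_{\bar z}^2\widehat A$ and $R_{\bar z}^2\bar B$.

By (17), the matrices $\widehat A^\top(\operatorname{Im}R_z)\widehat A$ and $\bar B^\top(\operatorname{Im}R_z)\widehat A$ have deterministic limits. For the second, take conditional expectations in (17). As $\eta\downarrow0$, these limits tend to

$$\lambda(\operatorname{Im}m)\Pi^{-1}\succ0\qquad\text{and}\qquad(\operatorname{Im}m)\{(I+\Gamma)\Pi^{-1}-I\}.$$

Multiplying by the inverse of the first limit gives deterministic matrices $L_z$ with

$$\mathbb E\|R_{\bar z}^2(\bar B-\widehat AL_z)\|^2=O(\eta^{-2}),\qquad\lambda L_z\to I+\Gamma-\Pi(\lambda)\quad(\eta\downarrow0).$$

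*Identifying the density.* Since $X\widehat A=GM$,

$$\bar\zeta-M\Pi(\lambda)=-X(\bar B-\widehat AL_z)-(G-\lambda)ML_z+M\{I+\Gamma_p-\Pi(\lambda)-\lambda L_z\}.$$

Apply $N^{-1/2}(G-\bar z)^{-2}$. The first two terms have expected squared norm $O(\eta^{-2})$. The third has expected squared norm $o(\eta^{-3})$, because $\nu$ has a bounded density near $\lambda$. Hence

$$\int\frac{\eta^3\,\omega(dt)}{|t-z|^4}-\int\frac{\eta^3\operatorname{tr}\{\Pi(\lambda)\nu(dt)\Pi(\lambda)\}}{|t-z|^4}\longrightarrow0\qquad(\eta\downarrow0).$$

The kernel is $\pi/2$ times an approximate identity. At every Lebesgue point in $\mathcal B$, the density of $\omega$ thus equals that of $\operatorname{tr}(\Pi\,d\nu\,\Pi)=\operatorname{tr}\Pi\,d\mu$. This proves (20). □

## C Linear messages

### C.1 A limiting Hilbert space

Fix a typed model and a free ultrafilter on the sample sizes. Consider sequences of random vectors $v\in\mathbb R^N$ for which all moments of $\|v\|/\sqrt N$ are bounded. Define $\langle v,v'\rangle$ as the limit of $\mathbb Ev^\top v'/N$ along the ultrafilter. Quotienting by null vectors and completing gives a Hilbert space $\mathcal H$. Since the ultrafilter is arbitrary, bounds proved in $\mathcal H$ give bounds on ordinary upper and lower limits.

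The matrices $G$ and $P_t$ act on $\mathcal H$ as bounded self-adjoint operators. Borel functions of $G$ now refer to this limiting operator. Conditional expectation given the data is an orthogonal projection $\mathsf E$ that commutes with all of them.

We regard an $N\times k$ matrix as the $k$-tuple of its columns in $\mathcal H^k$. A $k\times k$ matrix acts on such tuples from the left, and $\langle g,h\rangle$ is the $k\times k$ matrix of inner products.

**Lemma C.1 (Transfer to typed models)** For bounded Borel $f$, $\langle f(G)M,M\rangle=\int f\,d\nu$. Moreover, $\mathsf E\zeta=\Pi(G)\mathsf EM$.

*Proof.* The conditional law of $(X,O)$ given $M$ is the same in the two models, so $\bar\zeta$ is the same function of $(X,M,OV)$. By left rotation invariance, the conditional laws of $M^\top f(G)M/N$ and $\|\bar\zeta-f(G)M\|^2/N$ depend only on $M^\top M$.

In either model, $M^\top M$ is a sum of independent scaled $k\times k$ Wishart matrices and has mean $NI$. By the Wishart density and Scheffé's lemma, $(M^\top M-NI)/\sqrt N$ converges in total variation to a nondegenerate Gaussian law on symmetric matrices. The two sequences of laws are therefore mutually contiguous. This transfers the convergence in Lemma A.1 and proves the first claim.

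Take polynomials $f_j\to\Pi$ in $L^2(\operatorname{tr}\nu)$. By Proposition B.2 and contiguity, $\|\bar\zeta-f_j(G)M\|^2/N$ tends to zero in probability as $N\to\infty$ and then $j\to\infty$. Its limiting second moments are bounded in $j$, since $\|f_j(G)M\|^2/N$ has a deterministic limit that is bounded in $j$. Thus $\bar\zeta=\Pi(G)M$ in $\mathcal H^k$. Finally, $\mathsf E\zeta=\mathsf E\bar\zeta$, because $\Xi$ is independent of $(X,M,O)$. □

Let $\mathcal M$ be the span of the columns of $M$, and let $v^\perp$ be the projection of $v$ onto $\mathcal M^\perp$. Call a scalar function $f$ *centred* if $\int f\,d\mu=0$. Define $\mathcal E$ and $\mathcal F$ as the smallest closed subspaces such that:

- $\mathcal E$ contains the columns of $(f(G)M)^\perp$ for all polynomials $f$, and contains $f(G)\mathcal F$ for centred polynomials $f$;
- $\mathcal F$ contains the columns of $(P_tM)^\perp$ and $P_t\Xi$, and contains $(P_t-\pi_t)\mathcal E$, for all $t$.

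**Lemma C.2 (Orthogonality)** The spaces $\mathcal M,\mathcal E,\mathcal F$ are mutually orthogonal.

*Proof.* Given $M$, let $U$ fix $\mathrm{col}(M)$ and be an independent Haar rotation on its complement. Write $U_0$ for its part on that complement. Replacing $G$ by $UGU^\top$ preserves the law of $(G,M,\Xi)$.

Suppose $v,v'$ have norm $O(\sqrt N)$, the $K_i$ have bounded norm and vanishing normalized trace, and all are independent of $U$ given $M$. If $U_1,\dots,U_j$ alternate between $U_0$ and $U_0^\top$, with $j\ge1$, then

$$N^{-1}v^\top U_1K_1U_2\cdots K_{j-1}U_jv'\to0. \tag{22}$$

To see this, apply the factors from right to left. Suppose the next input is asymptotically orthogonal to all vectors whose images under that map have been revealed. Its image is then, up to a negligible error, uniform on a sphere in a subspace of bounded codimension. Multiplication by $K_i$ leaves it asymptotically orthogonal to all earlier vectors. It also makes it asymptotically orthogonal to the image itself, since the normalized trace vanishes. The condition thus passes to the next step. The final image is asymptotically orthogonal to $v$.

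By induction using (22), every generator of $\mathcal E$ is an alternating product that starts with $U_0$, up to a negligible error. Every generator of $\mathcal F$ either does not involve $U$, or is $P_t-\pi_t$ times such a product. Each required inner product therefore has the form (22), or vanishes by definition or by the law of large numbers. □

Consequently, for $v,v'\in\mathcal F$,

$$\langle v,f(G)v'\rangle=\langle v,v'\rangle\int f\,d\mu,\qquad\langle v,f(G)M\rangle=0. \tag{23}$$

For $v,v'\in\mathcal E$,

$$\langle v,P_tv'\rangle=\pi_t\langle v,v'\rangle,\qquad\langle v,P_tM\rangle=\langle v,P_t\Xi\rangle=0. \tag{24}$$

By approximation in $L^2(\mu+\operatorname{tr}\nu)$, both (23) and the inclusions defining $\mathcal E$ extend to bounded Borel functions.

### C.2 The two steps

An *input of strength* $q\succeq0$ is a tuple $g\in(\mathcal M\oplus\mathcal F)^k$ with $\langle g,M\rangle=q$ and $\langle g,g\rangle=q^2+q$. Equivalently, $g=qM+v$, where the noise $v\in\mathcal F^k$ has Gram matrix $q$. An *output* is defined in the same way, with $\mathcal E$ in place of $\mathcal F$.

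**Lemma C.3 (Spectral step and row step)**

(i) Let $g$ be an input of strength $q\succ0$. Put $W=I+q+F(q)$ and $K=W(\Pi+q)^{-1}-I$. Then $K(G)g$ is an output of strength $F(q)$.

(ii) Let $h$ be an output of strength $Q$. Put $W=I+Q+\Phi(Q)$ and

$$\widehat M(h)=\sum_tP_tC_t(h+b),\qquad\mathsf J(h)=W\widehat M(h)-h.$$

Then $\mathsf J(h)$ is an input of strength $\Phi(Q)$, and $\langle P_t\widehat M(h),\widehat M(h)\rangle=\pi_t(s_tI-C_t)$.

*Proof.* In (i), $\int K\,d\mu=0$. In (ii), $\sum\pi_t(WC_t-I)=0$. Hence the resulting tuples lie in the required spaces.

For (i), (23) and (16) show that the spectral measure of $g$ is $q\,d\nu\,q+q\,d\mu=(\Pi+q)\,d\nu\,q$. Thus $\widehat M=(\Pi(G)+q)^{-1}g$ satisfies

$$\langle\widehat M,M\rangle=\langle\widehat M,\widehat M\rangle=I-W^{-1},\qquad\langle\widehat M,g\rangle=q. \tag{25}$$

It follows that $W\widehat M-g$ has inner product $W-I-q$ with $M$ and Gram matrix $(W-q)^2-(W-q)$. These are the two conditions for strength $F(q)$.

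For (ii), (24) shows that on type $t$ the second moments of $(M,h,b)$ are those of $M_i$ and two independent Gaussian observations of it, of precisions $Q$ and $T_t$. The best linear estimate is $C_t(h+b)$, with error covariance $C_t$. Summing over types gives (25) with $(h,Q)$ in place of $(g,q)$. The same algebra finishes the proof. □

## D Proof of Theorem 4.1

### D.1 The lower bound

**Proposition D.1 (Error on each row type)** In a typed model, suppose $T_t\succ0$ whenever $s_t>0$. Let $Q\succeq0$ solve $Q=F(\Phi(Q))$. Then

$$\|P_t\theta^\top(M-\mathsf EM)\|_{\mathcal H}^2\ge\pi_t\,\theta^\top C_t\theta.$$

*Proof.* Put $q=\Phi(Q)\succ0$, $W=I+q+Q$ and $\bar M=\mathsf EM$.

*The posterior mean is a fixed point.* Given the data and $O$, a row $M_i$ with $s_t>0$ has mean $(\Lambda_t+\Gamma_p)^{-1}(B^\top X_i+b_i)$. Hence $(\Lambda_t-I)M_i+\zeta_i-b_i$ has conditional mean zero given the data. Lemma C.1 turns this into the linear equation

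$$P_t\{(\Pi(G)+\Lambda_t-I)\bar M-b\}=0\qquad(s_t>0). \tag{26}$$

For $s_t=0$, we have $P_t\bar M=0$.

Define $h^*=(I+Q-\Pi(G))M$ and $\bar h=\mathsf Eh^*$. Equation (26) says that $\widehat M(\bar h)=\bar M$. Therefore $\mathsf J(\bar h)=(\Pi(G)+q)\bar M$, and $\bar h$ is fixed by the affine map $\mathsf T=K(G)\circ\mathsf J$. Since $\mathsf T$ commutes with $\mathsf E$,

$$\bar h=\mathsf E\,\mathsf T^jh^*\qquad\text{for all }j. \tag{27}$$

*The linear part contracts noise.* The linear part of $\mathsf J$ is $J=\sum P_tJ_t$, where $J_t=WC_t-I$. By (23) and (24), the maps $J:\mathcal E^k\to\mathcal F^k$ and $K(G):\mathcal F^k\to\mathcal E^k$ act on Gram matrices through the order-preserving maps

$$Z\mapsto\sum_t\pi_tJ_tZJ_t^\top,\qquad Z\mapsto\int KZK^\top d\mu.$$

In each step of Lemma C.3, the image of the old noise is one orthogonal part of the new noise. In the row step, the side-information noise supplies another orthogonal part, with positive definite Gram matrix. Hence, for some $\epsilon>0$,

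$$\sum_t\pi_tJ_tQJ_t^\top\preceq(1-\epsilon)q,\qquad\int KqK^\top d\mu\preceq Q.$$

For $v\in\mathcal E^k$, the Gram matrix of $Jv$ is at most a multiple of $q$. Thus $(K(G)J)^jv\to0$.

*Comparison.* Choose any output $h^0$ of strength $Q$; one exists because $\mathcal E$ is infinite-dimensional. Since $\int\Pi\,d\nu=I$, we have $h^*-h^0\in\mathcal E^k$. By (27) and the contraction,

$$\bar M=\lim_j\mathsf E\widehat M(\mathsf T^jh^0).$$

Each $\mathsf T^jh^0$ is an output of strength $Q$, and $\mathsf E$ does not increase norms. Lemma C.3 gives $\|P_t\theta^\top\bar M\|_{\mathcal H}^2\le\pi_t\theta^\top(s_tI-C_t)\theta$. Subtract this from $\|P_t\theta^\top M\|_{\mathcal H}^2=\pi_ts_t\|\theta\|^2$. □

*Proof of Theorem 4.1(i).* The minimax risk is at least the Bayes risk for Haar $O$. Fix $\delta>0$ and give the statistician three kinds of extra information:

- Add unlabelled single-view units so that, with the test unit, there are $\lfloor\delta rn\rfloor$ of them. They form a new type with $s_t=1$.
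- Reveal $OA_\circ$ and all distractor factors. Their contribution can then be subtracted, and $OV$ is known.
- Reveal an independent Gaussian observation of precision $\delta I$ of every $M_i$ with $s_t>0$.

By sufficiency, this is a typed model with dimension ratio $\gamma/(1+\delta)$ and with $T_t$ increased by $\delta I$. Let $Q_\delta$ solve its fixed-point equation, and let $q_\delta$ be the corresponding value of (14). The single-view units are exchangeable. By Proposition D.1, the Bayes risk has lower limit at least

$$\sigma^2+\theta^\top\{(1+\delta)I+Q_\delta\}^{-1}\theta. \tag{28}$$

Let $(Q,q)$ be a limit point of $(Q_\delta,q_\delta)$ as $\delta\downarrow0$. Then $q=\Phi(Q)$. The continuity in $\gamma$ from Section A.2 and Fatou's lemma give

$$(I+q+Q)^{-1}\succeq\int(\Pi+q)^{-1}d\mu.$$

Thus $Q\preceq F(\Phi(Q))$, and Lemma A.2 gives $Q\preceq Q_*$. Let $\delta\downarrow0$ in (28). □

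### D.2 The upper bound

*Proof of Theorem 4.1(ii).* First delete the distractors, and consider the typed model of the training sample. Pad $y$ with zeros outside the labelled sum rows. Let $\mathcal K\subset\mathcal H$ be the closed span of all products of $G$ and the $P_t$ applied to $y$. Both steps of Lemma C.3 preserve $\mathcal K^k$.

*Step 1: the best available input.* Project the columns of $M$ onto $\mathcal K\cap(\mathcal M\oplus\mathcal F)$, obtaining $\widetilde M$. The error matrix $I-\langle\widetilde M,\widetilde M\rangle$ is positive definite, since even knowledge of $O$ leaves positive posterior covariance on the sum rows. Write it as $(I+q)^{-1}$. Then $g=(I+q)\widetilde M\in\mathcal K^k$ is an input of strength $q$.

Any other input $g'\in\mathcal K^k$ has strength $q'\preceq q$. Indeed, the estimate $(I+q')^{-1}g'$ has error matrix $(I+q')^{-1}$, which cannot be smaller than that of the projection.

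*Step 2: the factors reached by the labels.* The range of $q$ is

$$\mathcal L=\{\langle M,x\rangle:x\in\mathcal K\cap(\mathcal M\oplus\mathcal F)\}\subset\mathbb R^k.$$

It contains $\theta$, because $\langle M,y\rangle=\ell\theta/\sqrt r$. Let $x$ belong to the intersection, with $\langle M,x\rangle=v$, and let $f$ be a centred polynomial. Then $(P_0-\pi_0)f(G)x$ also belongs to it. Since $P_0M=0$, its inner product with $M$ is $-\pi_0(\int f\,d\nu)v$. As $\pi_0=1-1/r>0$, the subspace $\mathcal L$ is invariant under $\nu$.

Hence $\nu$, $\Pi$ and $T$ are block diagonal for $\mathcal L\oplus\mathcal L^\perp$. So is $Q_*$, by iteration from $\|\Gamma\|_{\rm op}I$. We restrict all matrices and tuples to $\mathcal L$, where Lemma C.3 holds with the same proof. Now $q\succ0$. Applying both steps to $g$ and using Step 1 gives

$$q\succeq\Phi(F(q)). \tag{29}$$

*Step 3: comparison with the largest fixed point.* Put $q_*=\Phi(Q_*)$, and let $s_*\in(0,1]$ be the largest number in that interval with $q\succeq s_*q_*$. Suppose $s_*<1$. Choose $v\ne0$ with $v^\top qv=s_*v^\top q_*v$, and set $\varphi(s)=v^\top\Phi(F(sq_*))v$. By (29) and monotonicity,

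$$\varphi(s_*)\le v^\top qv=s_*\varphi(1),\qquad\varphi(1)>0.$$

Since $\varphi$ is concave and $\varphi(0)\ge0$, this forces $\varphi(s)=s\varphi(1)$ on $[0,1]$. Analyticity extends the equality to all $s>0$, contradicting boundedness. Hence $q\succeq q_*$.

The spectral step now gives an output $h\in\mathcal K^k$ of strength $Q\succeq Q_*$. The vector $x=\theta^\top(I+Q)^{-1}h\in\mathcal K$ has the form $v^\top M+e$, with $e\in\mathcal E$ and $v=Q(I+Q)^{-1}\theta$. Moreover,

$$\|\theta-v\|^2+\|e\|_{\mathcal H}^2=\theta^\top(I+Q)^{-1}\theta\le\mathcal R_*-\sigma^2. \tag{30}$$

*Step 4: from a message to a predictor.* Approximate $x$ within $\epsilon$ by a finite combination $x_\epsilon$ of products applied to $y$. These vectors do not depend on $O$, so take $O=I$. On a labelled sum row $X_i$, the entry of $x_\epsilon$ is a combination of $y_i$ and terms $X_i^\top S_{t_1}\cdots S_{t_j}\widehat b$.

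Expand each $S_t$ and $\widehat b$ into the contribution of unit $i$ and the rest. This produces factors $N^{-1}v_1^\top Zv_2$, where $v_1,v_2$ are rows of unit $i$ and $Z$ is a product of the remaining moment matrices. Concentration of Gaussian quadratic forms and the Poincaré inequality replace each factor by a bounded deterministic number, with error $o(1)$ in every moment. That number is zero when the two rows differ. Therefore

$$(x_\epsilon)_i=cy_i+X_i^\top\beta_\epsilon+o_{L^2}(1).$$

Here $c$ is deterministic. The vector $\beta_\epsilon$ is computed without unit $i$ and is a combination, with bounded deterministic coefficients, of vectors in (3) of bounded depth.

By exchangeability and (24), we can match the inner products of $P_1x_\epsilon$ and $P_1x$ with the response noise and with $M$, and also their norms. Along the ultrafilter, this gives $c=O(\epsilon)$ and

$$\mathbb EA^\top\beta_\epsilon=v+O(\epsilon),\qquad r\,\mathbb E\|A^\top\beta_\epsilon\|^2+\mathbb E\beta_\epsilon^\top\Psi\beta_\epsilon=r\|v\|^2+\|e\|_{\mathcal H}^2+O(\epsilon).$$

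Subtract $(r-1)\mathbb E\|A^\top\beta_\epsilon\|^2\ge(r-1)\|v\|^2-O(\epsilon)$ from the second relation and use (30). We obtain

$$\lim\mathbb E\mathcal R(\beta_\epsilon)\le\mathcal R_*+O(\epsilon). \tag{31}$$

Applying this argument to a sample with one extra labelled unit gives such a rule for the sample used in (3).

*Step 5: restoring the distractors.* The design becomes $X+M_\circ A_\circ^\top$, where $M_\circ$ is independent of the rest. Let $v'$ be a vector of bounded depth in (3), computed without distractors. Lemma A.3 gives $A_\circ^\top v'\to0$. Also, $M_\circ^\top P_tXv'/N$ and $M_\circ^\top y/N$ have expected squared norm $O(k_\circ/N)$. By induction on depth, restoring the distractors changes $v'$ by $o_{L^2}(1)$. Thus (31) remains true.

*Step 6: held-out fitting.* The depth in (3) tends to infinity, and $\epsilon$ and the ultrafilter are arbitrary. Hence $\limsup\mathbb E\min_{\beta\in\mathcal K_j}\mathcal R(\beta)\le\mathcal R_*$.

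Given $\mathcal K_j$, the second step is least squares with $d_j=\dim\mathcal K_j=o(\sqrt n)$ Gaussian covariates and a jointly Gaussian response. By the formula for the mean of an inverse Wishart matrix, its expected risk is

$$\Big(1+\frac{d_j}{\lceil\sqrt n\rceil-d_j-1}\Big)\min_{\beta\in\mathcal K_j}\mathcal R(\beta).$$

The procedure is equivariant, so part (i) completes the proof. □

## E Proofs of the consequences

**Lemma E.1 (Supervision always helps)** If $k=1$ and $\Gamma>0$, then $F$ is strictly increasing.

*Proof.* The minimizer in (18) is proportional to $(\Pi+q)^{-1}$. If it is not constant, using it at a smaller value of $q$ strictly lowers the objective. It therefore suffices to show that $\Pi$ is not $\mu$-almost everywhere constant.

Suppose $\Pi=c$. On $\mathcal B$ the function $u$ is nonreal, so Cauchy–Schwarz is strict and $c<1+\Gamma$. By (16), $c\nu-\mu$ is a nonnegative measure with no mass on $\mathcal B$. Its Stieltjes transform $\mathfrak s$ is analytic across $\mathcal B$. Whenever $s>0$ and $\operatorname{Im}z(is)>0$,

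$$\mathfrak s(z(is))=is\,(c/D-1), \tag{32}$$

where $D$ is evaluated at $m=is$. As $s\to\infty$, $D\to1+\Gamma$, so the imaginary part of the right side tends to $-\infty$.

If $\gamma\le1$, then $\operatorname{Im}z(is)>0$ for all $s$ by (15). This contradicts $\operatorname{Im}\mathfrak s\ge0$ on the upper half-plane.

If $\gamma>1$, the path $z(is)$ crosses the real axis exactly once, at a point of $\mathcal B$. Thus (32) continues analytically to all $s>0$. But $z(is)\to0$, and the spectrum of $G$ is asymptotically bounded away from zero. The left side of (32) therefore stays bounded, again a contradiction. □

*Proof of Theorem 5.1.* (i) Discard all responses, and use the enlarged experiment of Section D.1 with $\ell=0$. Its Bayes risk is at least $\mathcal R_0$ as $n\to\infty$ and then $\delta\downarrow0$.

In this experiment, each added single-view unit has a pseudo-response $\theta^\top b_i/\delta$, equal to $\theta^\top w_i$ plus independent Gaussian noise. Fit these pseudo-responses by least squares within $\widehat{\mathcal U}$, excluding the test unit. The expected risk is $\mathbb E\min_{\widehat{\mathcal U}}\mathcal R+O_\delta(d/n)$. It cannot be smaller than the Bayes risk, which proves (i).

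(ii) Since $\ell T>0$, we have $\Phi(Q_0)>(r-1)Q_0$. Lemmas A.2 and E.1 give $Q_*\ge F(\Phi(Q_0))>Q_0$.

If $\int\Pi^{-1}d\mu<1$, then $F(0)>0$ and $Q_0>0$. Otherwise $F(0)=0$, and $F(q)/q\to\int\Pi^{-2}d\mu-1$ as $q\downarrow0$. Since $F$ is concave, analytic, bounded and nonzero, $F(q)/q$ decreases strictly to zero. A positive solution of $Q=F((r-1)Q)$ therefore exists exactly when $(r-1)(\int\Pi^{-2}d\mu-1)>1$.

(iii) The rules $\beta_\epsilon$ in (31) are linear in $y$, with matrices computed from the features. Among rules with deterministic coefficients on the spanning vectors in (3), choose one with least expected risk. Its risk tends to $\mathcal R_*$. The column space of its matrix is label-blind and has dimension at most $\min(p,n_L)$.

For the converse, reveal the background and distractor directions. Their coordinates are independent of the rest of the data, and removing them from a predictor can only lower its risk. We may thus take $\Psi=I$ and $k_\circ=0$. The loading $B=OA$ is then uniform on a sphere. Let $\widetilde B=\mathbb E[B\mid\mathcal D_n]$.

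Suppose $\beta\in\widehat{\mathcal U}$ has $\mathbb E\mathcal R(\beta)\to\mathcal R_*$ along some ultrafilter. The Bayes linear rule $\beta_{\rm B}$ satisfies

$$\beta_{\rm B}+\mathbb E[BB^\top\beta_{\rm B}\mid\mathcal D_n]=\theta\widetilde B.$$

Every linear rule exceeds its risk by at least their mean squared distance. By Theorem 4.1(i), $\beta-\beta_{\rm B}\to0$ in $L^2$, and $\beta_\epsilon$ is within $O(\sqrt\epsilon)$ of $\beta_{\rm B}$. By the Poincaré inequality, $B^\top\beta_\epsilon$ has vanishing variance. Its mean is $v+O(\epsilon)$, where $v=\theta Q/(1+Q)\ne\theta$ comes from Step 3. Hence

$$\beta=(\theta-v)\widetilde B+o_{L^2}(1).$$

By symmetry, $\mathbb E[B\mid X,M]$ is a multiple of $\widehat A$. Since $B^\top\widehat A\to a$ and $\|\widehat A\|^2\to\gamma+a$, the multiple tends to $a/(\gamma+a)$. With $\bar M=\mathbb E[M\mid\mathcal D_n]$, this and the conditional mean of each sum row give

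$$\widetilde B=\frac a{\gamma+a}\frac{X^\top\bar M}N+o_P(1),\qquad(\Lambda_t+a)\bar M_i=X_i^\top\widetilde B+b_i.$$

Eliminating $\bar M$ yields $\widehat b=Z\beta+o_P(1)$, where $Z$ is a fixed linear combination of $I,S_1,S_2$. Thus $\widehat b$ is within $o_{L^2}(1)$ of the label-blind subspace $Z\widehat{\mathcal U}$.

However, given everything except the response noise, $\widehat b$ has covariance $\sigma^2S_1/N$. Its expected squared distance from that subspace is at least $\sigma^2/N$ times the sum of all but the $d$ largest eigenvalues of $S_1$. By the Marchenko–Pastur law, this is bounded away from zero when $d\le\kappa\min(p,n_L)$. This is a contradiction. □

*Proof of Corollary 5.2.* The solution of (6) for $r$ views is a subsolution for $r+1$ views, so Lemma A.2 gives monotonicity. If $k=1$ and $\Gamma>0$, Lemma E.1 gives $Q_*\ge F(T)>0$, and then shows that the subsolution is strict. Compare Theorem 4.1(ii) at $r=2$ with Theorem 4.1(i) at $r=1$. □

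*Proof of Corollary 5.3.* On $\mathcal B$, (15) gives $\gamma|u|^2=1$, and (7) becomes $\lambda=1+\gamma-2\gamma\operatorname{Re}u$. Therefore, $\mu$-almost everywhere,

$$\Pi(\lambda)=1+a-\frac{a\lambda}{\gamma+a}.$$

For $q>0$, the point $z_q=(1+a+q)(\gamma+a)/a$ lies to the right of the support of $\mu$. With $W=1+q+F(q)$, (9) says that $m(z_q)=-a/\{(\gamma+a)W\}$. Substitution in (7) gives

$$F(q)=\frac{a^2(W-1)}{\gamma+(\gamma+a)(W-1)}.$$

At the fixed point, $W-1=T+rQ_*$. This proves the first part of (12). As $T\downarrow0$, $Q_*$ decreases to a solution of the label-free equation that is at least $Q_0$, and hence equals $Q_0$. This proves the second part.

The limiting C-PCR risk $\mathcal R_\infty$ does not involve the background or distractor strengths, so take $\Psi=I$ and $k_\circ=0$. Theorem 4.2 and Section C.2 of Anonymous (2026) show that the fitted coefficient $\beta$ satisfies $\mathcal R(\beta)\to\mathcal R_\infty$ and $\|\beta\|^2\to v_*>0$ in probability. They also give

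$$(c_0S_0+c_1S_1+c_2I)\beta=\widehat b+o_P(1)$$

for deterministic positive constants $c_0,c_1,c_2$.

Replace the contrast rows by a simulated independent copy, giving $S_0'$ and a fit $\beta'$ with the same law as $\beta$. Then

$$(c_0S_0+c_1S_1+c_2I)(\beta-\beta')=c_0(S_0'-S_0)\beta'+o_P(1).$$

The matrix $S_0$ is independent of $(S_0',\beta')$. The part of $S_0\beta'$ orthogonal to $\beta'$ is therefore isotropic, with squared norm tending to $\gamma v_*/2$. Hence $\|\beta-\beta'\|\ge c$ with probability tending to one, for some $c>0$.

The test covariance dominates $I$, so the midpoint of $\beta$ and $\beta'$ has risk at most $\mathcal R_\infty-c^2/4+o_P(1)$. After projection onto a large fixed ball, the same bound holds in expectation. This rule is randomized and equivariant, so Theorem 4.1(i) gives $\mathcal R_*\le\mathcal R_\infty-c^2/4$. □
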